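# ON A SHORT PROOF OF THE LIMIT THEOREMS FOR THE SCALE PARAMETER OF A KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $b_n$ be the scale at which the true density is closest in $L^2$ to its kernel estimate. Takeuchi (1996) showed that $\sqrt n(b_n-1)$ is asymptotically normal for a symmetric nonnegative kernel, under moment and Fourier integrability conditions and for a sufficiently small window width. We give a short proof under a subset of his assumptions. In the variable $b^{-1/2}$ the integrated squared error satisfies a quadratic estimate on the whole parameter range. This one estimate yields the existence of $b_n$ for large $n$, its strong consistency and an almost sure linear representation. Takeuchi's normal limit and his law of the iterated logarithm follow, each under his condition on the window width.

## 1. Introduction

Kernel smoothing tends to spread a density out. Takeuchi [10] measured this effect by fitting a rescaled copy of the true density to the estimate. Let $X_1,X_2,\dots$ be i.i.d. with density $f$, and put

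$$\hat f_n(x)=\frac1n\sum_{j=1}^nK_h(x-X_j),\qquad K_h(y)=h^{-1}K(y/h),$$

for a kernel $K$ and a nonrandom window width $h=h_n>0$. The fitted scale $b_n$ minimizes

$$ISE_n(b)=\int\Big|\hat f_n(x)-\frac1bf\Big(\frac xb\Big)\Big|^2dx. \tag{1.1}$$

The main theorem of [10], Theorem 2.2 there, gives the normal limit of $\sqrt n(b_n-1)$. Its proof begins with a consistency theorem on a compact interval. It then expands an estimating equation, using a central limit theorem for a triangular array and a law of large numbers evaluated at a random intermediate point. The details of these last two steps are left to the reader.

The same order of argument is usual for minimum $L^2$ estimators, for which see Heathcote [3], Hjort [4] and Cao *et al.* [1]. For example, Juárez and Schucany [7] treat the unsmoothed criterion by obtaining consistency on a compact set and then applying Theorem 5.23 of van der Vaart [11], which rests on empirical process inequalities. Hjort and Pollard [5] obtain consistency and normality in one step, but they need a convex criterion.

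We shall do this without convexity, by taking the $L^2$ norm of the rescaled density as the parameter. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and set

$$r=b^{-1/2},\qquad f_r(x)=r^2f(r^2x).$$

This choice has two consequences. First, $\|f_r\|=r\|f\|$, so the triangle inequality gives

$$\|f_r-f\|\ge|r-1|\,\|f\|\qquad\text{for every }r>0. \tag{1.2}$$

Second, $\partial_r^2f_r$ is a dilation of one fixed function, with no factor depending on $r$. The uniform distance between distribution functions is unchanged by dilation. Hence the Glivenko–Cantelli theorem makes the random Taylor remainder small compared with $(r-1)^2$, for all $r>0$ at once.

It then suffices to complete a square. We need no preliminary consistency theorem, compact parameter set, estimating equation or triangular array. The final comparison with the vertex of a parabola is a standard device, see Pollard [9] and [5]. The uniform convergence of the smoothed distribution function goes back to Nadaraya [8]. Our contribution is the choice of parameter that makes the comparison global; we know of no earlier use of it for this purpose.

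Section 2 contains the whole proof of the main theorem, under assumptions (A.1) and (A.2) below. The other sections are by-products. In section 3 we bound the probability that a flatter density fits the Gaussian kernel estimate better than $f$ does. In section 4 we deduce the law of the iterated logarithm.

## 2. Assumptions and the normal limit of $b_n$

Let $\varphi_f$ and $\varphi_K$ be the characteristic functions of $f$ and $K$. Throughout the paper we assume the following.

**(A.1)** $f\in L^2$, $\ EX_1^2<\infty$, $\ t\varphi_f'(t)\in L^1\cap L^2$, $\ t^2\varphi_f''(t)\in L^1$.

**(A.2)** $K$ is a symmetric probability density in $L^2$.

The assumptions of [10] imply these. Fix an interval $B\subset(0,\infty)$ with $1$ in its interior. Let $b_n$ be any random variable that minimizes (1.1) over $B$ whenever the minimum is attained. This covers both the compact intervals used in [10] and $B=(0,\infty)$.

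We first express (A.1) in terms of $f$. Let $C_0$ be the space of continuous functions vanishing at infinity. The Fourier transforms of $xf(x)$ and $x^2f(x)$ are the bounded functions $-i\varphi_f'$ and $-\varphi_f''$. By (A.1), Fourier inversion and the Riemann–Lebesgue lemma, a version of $f$ therefore has

$$u=(xf)'\in C_0,\qquad v=(x^2f)''\in C_0 .$$

Inversion and Plancherel's formula also give

$$u(x)=-\frac1{2\pi}\int e^{-itx}\,t\varphi_f'(t)\,dt,\qquad 2\pi\|u\|^2=\int|t\varphi_f'(t)|^2dt<\infty. \tag{2.1}$$

Put $w=2v-3u\in C_0$. For $x\ne0$ we have $v=2u+xu'$, hence $w=u+2xu'$, and the chain rule gives

$$\partial_rf_r(x)=2r\,u(r^2x),\qquad\partial_r^2f_r(x)=2w(r^2x). \tag{2.2}$$

Thus $(f_r-f)/(r-1)$ is the average of $2s\,u(s^2\,\cdot)$ over $s$ between $1$ and $r$. Since dilation is continuous in $L^2$,

$$\|f_r-f\|/|r-1|\to2\|u\|\qquad(r\to1). \tag{2.3}$$

In particular $2\|u\|\ge\|f\|>0$, by (1.2).

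Write

$$e_n=\hat f_n-f,\qquad L_n=\langle e_n,u\rangle .$$

**LEMMA 2.1.** *If $h\to0$ and $\psi\in C_0$, then*

$$\sup_{a>0}\Big|\int\psi(ax)e_n(x)\,dx\Big|\to0\quad a.s.$$

PROOF. Let $F$ and $F_n$ be the true and empirical distribution functions. That of $\hat f_n$ is $K_h*F_n$, and

$$d_n:=\|K_h*F_n-F\|_\infty\le\|F_n-F\|_\infty+\|K_h*F-F\|_\infty\to0\quad a.s.,$$

by the Glivenko–Cantelli theorem and the uniform continuity of $F$. Given $\eta>0$, approximate $\psi$ uniformly within $\eta$ by a finite sum $\sum c_i1_{I_i}$, where the $I_i$ are intervals. A dilated interval is an interval, and $\int|e_n|\le2$. So the supremum is at most $2d_n\sum|c_i|+2\eta$. Let $n\to\infty$ and then $\eta\to0$. ∎

The next statement contains the consistency result, Theorem 2.1 of [10].

**THEOREM 2.2.** *Suppose $h\to0$. With probability one, the minimum of $ISE_n$ over $B$ is attained for all large $n$, and*

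$$b_n-1=-(1+o(1))\,\frac{L_n}{\|u\|^2}\longrightarrow0. \tag{2.4}$$

PROOF. Put $\varepsilon_n=\sup_{a>0}|\int w(ax)e_n(x)\,dx|$. By Lemma 2.1 we may fix a sample point at which $\varepsilon_n\to0$ and $L_n\to0$. We have to minimize the continuous function

$$D_n(r)=ISE_n(r^{-2})-ISE_n(1)=\|f_r-f\|^2-2\langle e_n,f_r-f\rangle .$$

By (2.2) and Taylor's formula,

$$f_r(x)-f(x)=2(r-1)u(x)+2\int_1^r(r-s)\,w(s^2x)\,ds\qquad(x\neq0).$$

Integrate this against $e_n$. Fubini's theorem applies because $w$ is bounded, and we obtain

$$\Big|D_n(r)-\|f_r-f\|^2+4L_n(r-1)\Big|\le2\varepsilon_n(r-1)^2\qquad\text{for every }r>0. \tag{2.5}$$

As soon as $4\varepsilon_n\le\|f\|^2$, (1.2) and (2.5) give

$$D_n(r)\ge\tfrac12\|f\|^2(r-1)^2-4|L_n|\,|r-1| .$$

So $D_n(r)>0=D_n(1)$ outside the interval

$$J_n=\{r:\ |r-1|\le8|L_n|/\|f\|^2\}.$$

These intervals shrink to $\{1\}$, so for large $n$ they lie in $\{r>0:r^{-2}\in B\}$. The minimum is then attained, and $r_n=b_n^{-1/2}\in J_n$.

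The point $r_n^*=1+L_n/(2\|u\|^2)$ also lies in $J_n$, because $2\|u\|\ge\|f\|$. By (2.3) and (2.5), uniformly for $r\in J_n$,

$$D_n(r)=4\|u\|^2(r-r_n^*)^2-L_n^2/\|u\|^2+o(1)L_n^2 .$$

The inequality $D_n(r_n)\le D_n(r_n^*)$ now gives $r_n-r_n^*=o(1)L_n$. Since $b_n-1=r_n^{-2}-1=-(2+o(1))(r_n-1)$, this is (2.4). ∎

We come to the main theorem. The window width enters through

$$\delta_n=\int|t\varphi_f'(t)|\,|\varphi_K(ht)-1|\,dt .$$

Note that $\delta_n\to0$ forces $h\to0$. Indeed, $K$ is a density, so $\inf_{h\ge h_0}|\varphi_K(ht)-1|>0$ for every $h_0>0$ and $t\ne0$, while $t\varphi_f'(t)$ is not almost everywhere zero.

**THEOREM 2.3** (Takeuchi [10], Theorem 2.2). *If $\delta_n=o(n^{-1/2})$, then $\sqrt n(b_n-1)\xrightarrow{\mathcal D}N(0,\sigma_f^2)$, where*

$$\sigma_f^2=E\Big|\operatorname{Re}\int t\,\overline{\varphi_f'(t)}\,\big(e^{itX_1}-\varphi_f(t)\big)\,dt\Big|^2\Big/\Big(\int|t\varphi_f'(t)|^2dt\Big)^2 .$$

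PROOF. By the symmetry of $K$,

$$L_n=\frac1n\sum_{j=1}^n(K_h*u)(X_j)-Eu(X_1). \tag{2.6}$$

Convolution with $K_h$ inserts the factor $\varphi_K(ht)$ in the first integral of (2.1), so $\|K_h*u-u\|_\infty\le\delta_n/(2\pi)$. Whenever $\delta_n\to0$, Theorem 2.2 therefore gives

$$b_n-1=(1+o(1))\Big\{\frac1n\sum_{j=1}^nY_j+O(\delta_n)\Big\}\quad a.s.,\qquad Y_j=\frac{Eu(X_1)-u(X_j)}{\|u\|^2}. \tag{2.7}$$

The $Y_j$ are i.i.d., bounded and centered. To find their variance, take complex conjugates in (2.1), put $x=X_1$ and subtract the expectation. This gives

$$\int t\,\overline{\varphi_f'(t)}\,\big(e^{itX_1}-\varphi_f(t)\big)\,dt=2\pi\|u\|^2\,Y_1=Y_1\int|t\varphi_f'(t)|^2dt .$$

Hence $EY_1^2=\sigma_f^2$. The classical central limit theorem and Slutsky's theorem, applied to (2.7), finish the proof. ∎

As in [10], no lower bound on $h$ is required, so $\hat f_n$ need not converge to $f$ in $L^2$. Also, the change of parameter does not make the problem convex. For the standard normal density,

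$$\|f_r-f\|^2=\|f\|^2\big\{1+r^2-2\sqrt2\,r^2(1+r^4)^{-1/2}\big\},$$

which is strictly concave near $r=0$.

## 3. Probability that the scale parameter exceeds one

Takeuchi conjectured that $b_n>1$ with high probability for the Gaussian kernel. By (2.4) this is a question about the sign of $L_n$. In fact, by Parseval's formula, the probability (3.1) of [10] equals $P\{L_n<0\}$. We bound it with the inequality of Hoeffding [6]: the mean of $n$ independent variables with values in $[-M,M]$ exceeds its expectation by $a>0$ or more with probability at most $\exp\{-na^2/(2M^2)\}$.

**PROPOSITION 3.1.** *Let $K$ be the standard normal density. There is a constant $c>0$, depending only on $f$, such that for all $n$ and $0<h\le1$,*

$$P\{ISE_n(b)<ISE_n(1)\text{ for some }b>1\}\ \ge\ P\{L_n<0\}\ \ge\ 1-e^{-cnh^4}.$$

PROOF. For fixed $n$, (2.3) and (2.5) give $D_n'(1)=-4L_n$. If $L_n<0$, then $D_n(r)<0$ for $r$ slightly less than $1$. This proves the first inequality.

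By Parseval's formula and an integration by parts,

$$\begin{aligned}EL_n=\langle K_h*f-f,u\rangle&=\frac1{4\pi}\int t\big(1-e^{-h^2t^2/2}\big)\big(|\varphi_f(t)|^2\big)'dt\\&=-\frac1{4\pi}\int\big(1-e^{-h^2t^2/2}+h^2t^2e^{-h^2t^2/2}\big)|\varphi_f(t)|^2dt .\end{aligned}$$

The boundary terms at $\pm T$ tend to zero along a sequence $T\to\infty$, because $|\varphi_f|^2$ is even and integrable. Thus $EL_n\le-\kappa h^2$ for $h\le1$, where

$$\kappa=\frac1{4\pi}\int t^2e^{-t^2/2}|\varphi_f(t)|^2dt>0 .$$

The summands in (2.6) are bounded in absolute value by $\|u\|_\infty$. Hoeffding's inequality gives the claim with $c=\kappa^2/(2\|u\|_\infty^2)$. ∎

**COROLLARY 3.2.** *Let $K$ be the standard normal density and let $h\to0$. If $nh^4\to\infty$, then $P\{b_n>1\}\to1$. If $nh^4/\log n\to\infty$, then almost surely $b_n>1$ for all large $n$.*

PROOF. By (2.4), almost surely the conditions $b_n>1$ and $L_n<0$ are equivalent for all large $n$. Apply Proposition 3.1, together with the Borel–Cantelli lemma for the second statement. ∎

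Both statements apply to nonrandom window widths of the usual order $n^{-1/5}$.

## 4. Law of the iterated logarithm for $b_n$

The theorem of Hartman and Wintner [2] states that the partial sums $S_n$ of i.i.d. centered variables with variance $\sigma^2<\infty$ satisfy $\limsup S_n/\sqrt{2n\log\log n}=\sigma$ almost surely. Since (2.7) holds almost surely, this transfers directly to $b_n$.

**THEOREM 4.1** (Takeuchi [10], Theorem 4.2). *Let $g$ be a strictly increasing, continuously differentiable function with $g(0)=g'(0)=1$. If $\delta_n=o\big((n^{-1}\log\log n)^{1/2}\big)$, then almost surely*

$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/2}g^{-1}(b_n)=\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/2}(b_n-1)=\sqrt2\,\sigma_f .$$

PROOF. Since $b_n\to1$ almost surely, $g^{-1}(b_n)$ is defined for large $n$ and equals $(1+o(1))(b_n-1)$. Apply the Hartman–Wintner theorem to the $Y_j$ in (2.7). ∎
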